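# COMMON FIXED POINTS OF COMMUTING DEMIGENERALIZED MAPPINGS IN $\ell_p$ AND $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether two commuting demigeneralized mappings must have a common fixed point. Let $1<p<\infty$, and consider commuting, continuous and demiclosed self-mappings of a bounded, closed and convex set which are demigeneralized with constants $\eta,\tau\in[0,1)$. We prove that every such pair in $\ell_p$ has a common fixed point if and only if
$$\big(1-(p-1)\eta\big)_+\big(1-(p-1)\tau\big)_+\ge (p-2)^2 .$$
Moreover, Browder's common fixed point theorem holds for continuous relatively nonexpansive mappings in $\ell_p$ exactly when $p\le 3$. In $L_p[0,1]$ it holds only when $p=2$, and the same is true in $\ell_p$ if continuity is dropped.

2020 *Mathematics Subject Classification.* 47H09, 47H10, 46B20.

*Key words and phrases.* Common fixed point, commuting mappings, demigeneralized mapping, relatively nonexpansive mapping, duality mapping.

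## 1. Introduction

Let $E$ be a smooth real Banach space with duality mapping $J$, and put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,\qquad x,y\in E.$$
Let $C\subset E$ be nonempty, closed and convex, and let $\eta<1$. Following Takahashi, Wen and Yao [15], we call $U:C\to C$ *$\eta$-demigeneralized* if its fixed point set $F(U)$ is nonempty and
$$2\langle x-q,Jx-JUx\rangle\ge(1-\eta)\phi(x,Ux),\qquad x\in C,\ q\in F(U). \tag{1.1}$$
Expanding the terms shows that (1.1) is the same as
$$\phi(q,Ux)\le\phi(q,x)+\eta\,\phi(x,Ux). \tag{1.2}$$
We call $U$ *demiclosed* if $x_n\rightharpoonup z$ and $x_n-Ux_n\to0$ imply $Uz=z$. The demiclosed $0$-demigeneralized mappings are the *relatively nonexpansive* mappings of Matsushita and Takahashi [12].

For two demigeneralized mappings, Takahashi proved the following theorem. We quote the case in which the maximal monotone operator of [14, Theorem 3.2] is zero.

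**Theorem 1.1** ([14])**.** *Suppose that $E$ is uniformly convex and uniformly smooth and that $C$ and $JC$ are closed and convex. Let $S,T:C\to C$ be demiclosed, with $S$ $\eta$-demigeneralized and $T$ $\tau$-demigeneralized, and assume that $\Omega=F(S)\cap F(T)\neq\emptyset$. Take $\alpha_n,\beta_n\ge0$ with $\sup\alpha_n<1$ and $\sup\beta_n<1$. Starting from $x_1\in C_1=C$, define*
$$\begin{cases}
v_n=J^{-1}(\alpha_nJx_n+(1-\alpha_n)JSx_n),\\
z_n=J^{-1}(\beta_nJv_n+(1-\beta_n)JTv_n),\\
C_{n+1}=\{z\in C_n:\ 2\langle x_n-z,Jx_n-Jv_n\rangle\ge(1-\eta)\phi(x_n,v_n),\\
\qquad\qquad\qquad\qquad 2\langle v_n-z,Jv_n-Jz_n\rangle\ge(1-\tau)\phi(v_n,z_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_1,
\end{cases}\tag{1.3}$$
*where $\Pi$ denotes the generalized projection. Then $x_n\to\Pi_\Omega x_1$.*

Each of $S$ and $T$ has a fixed point by definition. Does the hypothesis $\Omega\ne\emptyset$ follow when $C$ is bounded and $ST=TS$?

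Several theorems suggest that it should. Browder [3] proved that commuting nonexpansive self-mappings of a bounded, closed and convex set in a uniformly convex space have a common fixed point; see also Bruck [6]. The closest results for mappings defined through $\phi$ are the analogous theorems of Kohsaka and Takahashi [11] for nonspreading mappings and of Reich and Sabach [13] for Bregman firmly nonexpansive mappings. All of these use an inequality between two arbitrary points, which (1.2) does not provide.

If $C$ is compact and $S$ is continuous, it suffices to apply Schauder's theorem on the convex set $F(T)$, as Dotson [7] did for quasi-nonexpansive mappings. In a Hilbert space, the point of $F(T)$ nearest to a point $q\in F(S)$ is fixed by $S$. This last argument breaks down in a Banach space, because $\phi(q,\cdot)$ need not be convex.

In this paper, we show that the answer is negative in general, and we determine when it is affirmative in $\ell_p$ and $L_p[0,1]$ for $1<p<\infty$. Write $t_+=\max\{t,0\}$, and call a pair $\eta,\tau<1$ *$p$-admissible* if
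$$\min\{\eta,\tau\}<0\qquad\text{or}\qquad\big(1-(p-1)\eta\big)_+\big(1-(p-1)\tau\big)_+\ge(p-2)^2. \tag{1.4}$$
For continuous and demiclosed mappings on bounded, closed and convex subsets of $\ell_p$, commutativity guarantees a common fixed point exactly when (1.4) holds (Theorem 3.5). Every pair is $p$-admissible when $p\le2$, and $(0,0)$ is $p$-admissible exactly when $p\le3$. In $L_p[0,1]$ with $p\neq2$, there are continuous counterexamples already for $\eta=\tau=0$. All our counterexamples can be placed on a ball, where they satisfy every hypothesis of Theorem 1.1 except $\Omega\ne\emptyset$.

## 2. Preliminaries

From now on, $1<p<\infty$ and $E$ is a uniformly convex and uniformly smooth real Banach space. Then $J:E\to E^*$ is a homogeneous bijection, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets. Also, $x_n\rightharpoonup x$ and $\limsup\|x_n\|\le\|x\|$ imply $x_n\to x$. We have $\phi(x,y)\ge(\|x\|-\|y\|)^2$ and
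$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle. \tag{2.1}$$
The function $\phi(x,J^{-1}\xi)=\|x\|^2-2\langle x,\xi\rangle+\|\xi\|^2$ is convex in $\xi$ and Lipschitz on bounded subsets of $E\times E^*$.

In $\ell_p$ we write $jx=(|x_i|^{p-1}\operatorname{sgn}x_i)_i$, so that $Jx=\|x\|^{2-p}jx$ for $x\ne0$. We use the same letter $j$ for the corresponding function on $\mathbb R$.

**Lemma 2.1** ([10])**.** *If $\phi(x_n,y_n)\to0$ and one of the two sequences is bounded, then $x_n-y_n\to0$.*

For a nonempty, closed and convex set $K$, the generalized projection $\Pi_Kx$ is the unique minimizer of $\phi(\cdot,x)$ on $K$.

**Lemma 2.2** ([1, 10])**.** *A point $z\in K$ equals $\Pi_Kx$ if and only if $\langle z-w,Jx-Jz\rangle\ge0$ for every $w\in K$. Moreover,*
$$\phi(w,\Pi_Kx)+\phi(\Pi_Kx,x)\le\phi(w,x),\qquad w\in K.$$

Adding the variational inequalities for two points $x,y$ gives
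$$\phi(\Pi_Kx,\Pi_Ky)\le2\langle\Pi_Kx-\Pi_Ky,Jx-Jy\rangle .$$
By Lemma 2.1, if $K$ is bounded, then $\Pi_K$ is uniformly continuous on bounded sets.

**Lemma 2.3** ([15]; see also [14, Lemma 3.1])**.** *The fixed point set of a demigeneralized mapping is closed and convex.*

**Lemma 2.4** ([16])**.** *For $R,\delta>0$ there is $\varepsilon>0$ such that*
$$\Big\|\frac{x+y}2\Big\|^p\le\frac{\|x\|^p+\|y\|^p}2-\varepsilon$$
*whenever $\|x\|,\|y\|\le R$ and $\|x-y\|\ge\delta$.*

**Lemma 2.5** ([8])**.** *Let $K\subset E$ be nonempty, compact, convex and finite-dimensional, and let $G:K\to E^*$ be continuous. Then some $x\in K$ satisfies $\langle v-x,G(x)\rangle\ge0$ for every $v\in K$.*

**Theorem 2.6** ([2])**.** *The unit sphere of an infinite-dimensional normed space is a Lipschitz retract of its closed unit ball.*

## 3. Main Results

If $ST=TS$, then $F(T)$ is invariant under $S$. We therefore begin by looking for fixed points in invariant convex sets. The first lemma records two standard arguments.

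**Lemma 3.1.** *Let $U:C\to C$ be demiclosed and $\eta$-demigeneralized, and let $K\subset C$ be nonempty, closed and convex with $UK\subset K$. If $E$ is a Hilbert space or $\eta<0$, then $F(U)\cap K\ne\emptyset$.*

*Proof.* Take $q\in F(U)$. In a Hilbert space, $x=\Pi_Kq$ satisfies $\langle x-q,x-Ux\rangle\le0$, so $Ux=x$ by (1.1).

Let $\eta<0$, take $x\in K$ and put $x_n=U^nx$. By (1.2),
$$|\eta|\,\phi(x_n,x_{n+1})\le\phi(q,x_n)-\phi(q,x_{n+1}).$$
Thus $\{x_n\}$ is bounded, and $x_n-Ux_n\to0$ by Lemma 2.1. Any weak subsequential limit belongs to $F(U)\cap K$. $\square$

The next lemma replaces the nearest point argument in $\ell_p$. We convert (1.2) into a variational inequality, which we solve by the Galerkin argument familiar for operators of class $(S)_+$; see [4].

**Lemma 3.2.** *Let $E=\ell_p$ with $p\ne2$, and let $0\le\eta<1$ with $(p-1)\eta<1$. Let $U:C\to C$ be continuous, demiclosed and $\eta$-demigeneralized. Let $K\subset C$ be nonempty, bounded, closed and convex with $UK\subset K$. If*
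$$|p-2|\operatorname{dist}(0,F(U))\le\big(1-(p-1)\eta\big)\operatorname{dist}(0,K), \tag{3.1}$$
*then $F(U)\cap K\neq\emptyset$.*

*Proof.* Let $q$ be the element of least norm in $F(U)$ and let $a=\operatorname{dist}(0,K)$. If $a=0$, then $q=0\in K$. Assume that $a>0$ and that $U$ has no fixed point in $K$. By weak compactness and demiclosedness, $\inf_{x\in K}\|x-Ux\|>0$.

For $x\in K$ write
$$y=Ux,\quad r=\|x\|,\quad s=\|y\|,\quad z=\frac{q-\eta x}{1-\eta},\quad m=\langle z,jx\rangle .$$
These are bounded continuous functions of $x$. The number $\|(x+y)/2\|^p$ is at least $a^p$, and by convexity it is at least $r^p+\frac p2\langle y-x,jx\rangle$. Hence Lemma 2.4 provides $\varepsilon>0$ such that, throughout $K$,
$$\max\{r,s\}\ge a+\varepsilon,\qquad\frac{s^p-r^p}p\ge\langle y-x,jx\rangle+\varepsilon. \tag{3.2}$$

Since $\phi(x,y)=s^2-r^2-2\langle x,Jy-Jx\rangle$, inequality (1.2) says that $s^2-r^2\le2\langle z,Jy-Jx\rangle$. Equivalently,
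$$(s^2-2ms^{2-p})-(r^2-2mr^{2-p})\le2s^{2-p}\langle z,jy-jx\rangle. \tag{3.3}$$
Put $\xi_\theta=(1-\theta)r^p+\theta s^p$. The left side of (3.3) equals $\lambda(x)(s^p-r^p)/p$, where
$$\lambda(x)=2\int_0^1\big(\xi_\theta+(p-2)m\big)\xi_\theta^{2/p-2}\,d\theta$$
is bounded and continuous on $K$. From (3.1) we obtain
$$\begin{aligned}
(1-\eta)\big(r^p+(p-2)m\big)&=\big(1-(p-1)\eta\big)r^p+(p-2)\langle q,jx\rangle\\
&\ge\big(1-(p-1)\eta\big)a^{p-1}(r-a).
\end{aligned}$$
If $s\ge r$, then $s^p-r^p\ge pa^{p-1}(s-r)$. In that case, with a constant $c>0$ independent of $x$ and $\theta$,
$$\xi_\theta+(p-2)m\ge c\theta(s-a)\ge c\theta\varepsilon.$$
So there is $\lambda_0>0$ such that $\lambda(x)\ge\lambda_0$ whenever $s\ge r$. It follows that, for every $x\in K$,
$$\max\{\lambda(x),\lambda_0\}(s^p-r^p)\le\lambda(x)(s^p-r^p).$$
Define $\mu(x)=\frac12(1-\eta)s^{p-2}\max\{\lambda(x),\lambda_0\}$. This function is bounded and continuous, and $\mu_0=\inf_K\mu>0$. By (3.2) and (3.3),
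$$\mu(x)\langle y-x,jx\rangle+\eta\langle x,jy-jx\rangle-\langle q,jy-jx\rangle\le-\mu_0\varepsilon. \tag{3.4}$$

We now express the last two pairings through $y-x$. For real $\alpha,\beta$ let
$$\chi(\alpha,\beta)=\alpha\,\frac{j\beta-j\alpha}{\beta-\alpha}\quad(\beta\ne\alpha),\qquad\chi(\alpha,\alpha)=(p-1)j\alpha .$$
This function is continuous away from the origin and positively homogeneous of degree $p-1$. Hence it is continuous on $\mathbb R^2$, and $|\chi(\alpha,\beta)|$ is at most a constant times $(|\alpha|+|\beta|)^{p-1}$. Therefore $w(x)=(\chi(x_i,y_i))_i$ defines a bounded continuous mapping $w:K\to\ell_p^*$, and
$$\langle y-x,w(x)\rangle=\langle x,jy-jx\rangle,\qquad x_i\,w(x)_i\ge0\quad\text{for all }i. \tag{3.5}$$

By Hölder's inequality and the Weierstrass theorem, there are an integer $N$ and a polynomial $\pi$ such that $h(x)=\sum_{i\le N}q_i\pi(x_i)$ satisfies
$$|h(x)-\langle q,jx\rangle|\le\mu_0\varepsilon/4,\qquad x\in K.$$
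The mapping $k(x)=\int_0^1h'(x+\theta(y-x))\,d\theta$ is bounded and continuous on $K$. Its values are supported on the first $N$ coordinates, and $\langle y-x,k(x)\rangle=h(y)-h(x)$. Set
$$G(x)=\mu(x)jx+\eta w(x)-k(x).$$
Then $G$ is bounded and continuous, and (3.4) yields
$$\langle Ux-x,G(x)\rangle\le-\mu_0\varepsilon/2,\qquad x\in K. \tag{3.6}$$

Let $K_n$ be the convex hull of the first $n$ terms of a dense sequence in $K$. Lemma 2.5 gives $x^n\in K_n$ with
$$\langle v-x^n,G(x^n)\rangle\ge0,\qquad v\in K_n. \tag{3.7}$$
Passing to a subsequence, we may assume that $x^n\rightharpoonup\bar x\in K$. Since $\operatorname{dist}(\bar x,K_n)\to0$ and $G$ is bounded,
$$\limsup_n\langle x^n-\bar x,G(x^n)\rangle\le0.$$
Coordinatewise convergence gives $\langle x^n-\bar x,k(x^n)\rangle\to0$. For each integer $l$, the sign condition in (3.5) gives
$$\langle x^n-\bar x,w(x^n)\rangle\ge\sum_{i\le l}(x_i^n-\bar x_i)w(x^n)_i-\Big(\sum_{i>l}|\bar x_i|^p\Big)^{1/p}\sup_K\|w\|.$$
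Letting first $n$ and then $l$ tend to infinity, we get $\liminf_n\langle x^n-\bar x,w(x^n)\rangle\ge0$. As $\eta\ge0$ and $\mu\ge\mu_0$, we conclude that $\limsup_n\langle x^n-\bar x,jx^n\rangle\le0$.

Now $\langle x^n-\bar x,jx^n\rangle\ge\|x^n\|^{p-1}(\|x^n\|-\|\bar x\|)$. Thus $\limsup_n\|x^n\|\le\|\bar x\|$, and so $x^n\to\bar x$. By continuity and density, (3.7) implies $\langle v-\bar x,G(\bar x)\rangle\ge0$ for every $v\in K$. The choice $v=U\bar x$ contradicts (3.6). $\square$

Condition (3.1) may fail for one of two commuting mappings. Under (1.4), it then holds for the other. This idea extends to arbitrary families.

**Theorem 3.3.** *Let $C\subset\ell_p$ be nonempty, bounded, closed and convex. Let $\{U_i\}_{i\in I}$ be a commuting family of continuous and demiclosed self-mappings of $C$, where $U_i$ is $\eta_i$-demigeneralized. If $(\eta_i,\eta_k)$ is $p$-admissible whenever $i\ne k$, then $\bigcap_{i\in I}F(U_i)\ne\emptyset$.*

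*Proof.* The sets $F(U_i)$ are weakly compact by Lemma 2.3, so we may assume that $I$ is finite. It suffices to find an index $k$ such that, for each $i\ne k$, the mapping $U_i$ has a fixed point in every nonempty, closed, convex and $U_i$-invariant subset of $F(U_k)$. Indeed, we can then start from $F(U_k)$ and intersect with the other fixed point sets one at a time. Each intersection is invariant by commutativity.

Let $I_+=\{i:\eta_i\ge0\}$. If $p=2$ or $I_+$ has at most one element, Lemma 3.1 provides such an index. Otherwise, for $i\in I_+$ put
$$\gamma_i=\frac{1-(p-1)\eta_i}{|p-2|},\qquad d_i=\operatorname{dist}(0,F(U_i)).$$
By (1.4), $\gamma_i>0$, and $\gamma_i\gamma_k\ge1$ for distinct $i,k\in I_+$. Choose $k\in I_+$ to maximize $d_k/\sqrt{\gamma_k}$. For $i\in I_+\setminus\{k\}$ and every nonempty $K\subset F(U_k)$,
$$d_i\le\sqrt{\gamma_i/\gamma_k}\,d_k\le\gamma_id_k\le\gamma_i\operatorname{dist}(0,K).$$
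Thus Lemma 3.2 applies to these indices, and Lemma 3.1 applies to $i\notin I_+$. $\square$

We turn to counterexamples. A *separated $(\eta,\tau)$-pair* on $E$ is a pair of commuting demiclosed mappings $S,T:E\to E$ with bounded ranges such that $S$ is $\eta$-demigeneralized, $T$ is $\tau$-demigeneralized and $F(S)\cap F(T)=\emptyset$. Such a pair restricts to every sufficiently large closed ball $C$ centered at $0$, and then $JC$ is also a ball.

Let $x_0\ne y_0$ be points of $E$, and let $X,Y$ be closed subspaces such that
$$Jx|_Y=0\ \text{ for }x\in(x_0+X)\cup\{y_0\},\qquad Jy|_X=0\ \text{ for }y\in(y_0+Y)\cup\{x_0\}. \tag{3.8}$$
For $\rho>0$ put
$$K=\{x_0+h:h\in X,\ \|h\|\le\rho\},\qquad L=\{y_0+h:h\in Y,\ \|h\|\le\rho\}.$$
The following lemma shows that it is enough to construct one mapping on $K$ and the other on $L$.

**Lemma 3.4.** *Assume (3.8). The following holds for all sufficiently small $\rho>0$. Let $\eta,\tau\in[0,1)$, and let $A:K\to K$ and $B:L\to L$ satisfy $\inf_K\|u-Au\|>0$, $\inf_L\|v-Bv\|>0$ and*
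$$\phi(v,Au)\le\phi(v,u)+\eta\phi(u,Au),\qquad\phi(u,Bv)\le\phi(u,v)+\tau\phi(v,Bv) \tag{3.9}$$
*for all $u\in K$ and $v\in L$. Then there is a separated $(\eta,\tau)$-pair on $E$ with $F(S)=L$ and $F(T)=K$. If $A$ and $B$ are uniformly continuous, then $S$ and $T$ can be taken uniformly continuous on bounded sets.*

*Proof.* We join each point of $K$ to each point of $L$ by an arc, retract $E$ onto the union of these arcs, and let $S$ and $T$ move in opposite directions along them.

Put $P=\Pi_K$, $Q=\Pi_L$ and $\omega=Jy_0-Jx_0$, and fix $e\in E$ with $\langle e,\omega\rangle=1$. Let
$$\varepsilon=\max\Big\{\rho,\ \sup_{u\in K}\|Ju-Jx_0\|,\ \sup_{v\in L}\|Jv-Jy_0\|\Big\}.$$
Then $\varepsilon\to0$ as $\rho\to0$. Constants implied by $O(\cdot)$ depend only on $E,x_0,y_0$ and $e$. We take $\rho$ so small that $\varepsilon\le1$ and
$$\langle e,Jv-Ju\rangle=1+O(\varepsilon)\ge\tfrac12,\qquad u\in K,\ v\in L.$$
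In particular, $K\cap L=\emptyset$. By Lemma 2.2, $Px$ depends only on $Jx|_X$, and $Qx$ depends only on $Jx|_Y$.

*Step 1: the arcs.* Define
$$\sigma(x)=\frac{\langle e,Jx-JPx\rangle}{\langle e,JQx-JPx\rangle},\qquad d(t)=\min\{1,2t\},\qquad c(t)=d(1-t).$$
For $(t,u,v)\in[0,1]\times K\times L$, let $\Gamma=\Gamma(t,u,v)$ be the point satisfying
$$J\Gamma\in Jz+\mathbb R\omega,\qquad\sigma(\Gamma)=t,$$
where $Jz=Jx_0+c(t)(Ju-Jx_0)+d(t)(Jv-Jy_0)$. Since $\omega$ vanishes on $X$ and $Y$, this point exists and is unique:
$$J\Gamma=Jz+(t-\sigma(z))\langle e,JQz-JPz\rangle\,\omega .$$
Thus $\Gamma$ is uniformly continuous. By (3.8),
$$J\Gamma|_X=c(t)Ju|_X,\qquad J\Gamma|_Y=d(t)Jv|_Y. \tag{3.10}$$
The construction is symmetric: exchanging $(x_0,X)$ with $(y_0,Y)$ replaces $\omega,e,\sigma,t$ by $-\omega,-e,1-\sigma,1-t$.

If $t\le\frac12$, then $P\Gamma=u$ and $J\Gamma=Ju+2t(Jv-Jy_0)+\lambda\omega$ for some real $\lambda$. The equation $\sigma(\Gamma)=t$ gives $\lambda=t+O(\varepsilon t)$. Since $\|Jv-Ju-\omega\|\le2\varepsilon$, this and the symmetric argument for $t\ge\frac12$ show that
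$$\|J\Gamma-(1-t)Ju-tJv\|=O(\varepsilon\min\{t,1-t\}). \tag{3.11}$$
In particular, $\Gamma(0,u,v)=u$ and $\Gamma(1,u,v)=v$. We can also fix $M\ge\max\{1,2\|e\|\}$, independent of $\rho$, such that
$$\begin{aligned}
\|J\Gamma-Ju\|&\le Mt,&\phi(w,\Gamma)&\le\phi(w,u)+Mt&&(w\in K),\\
\|J\Gamma-Jv\|&\le M(1-t),\quad&\phi(w,\Gamma)&\le\phi(w,v)+M(1-t)&&(w\in L).
\end{aligned}\tag{3.12}$$

*Step 2: coordinates on $E$.* For $x\in E$ put
$$\alpha(x)=\min\Big\{\frac14,\frac{\|Jx-JPx\|}M\Big\},\qquad\beta(x)=\min\Big\{\frac14,\frac{\|Jx-JQx\|}M\Big\}.$$
Let $t(x)$ be the point of $[\alpha(x),1-\beta(x)]$ nearest to $\sigma(x)$. The function $t(\cdot)$ is uniformly continuous on bounded sets. From $t(x)\ge\alpha(x)$ we get
$$\|Jx-JPx\|\le Mt(x)\qquad\text{if }t(x)<\tfrac14. \tag{3.13}$$
From $1-t(x)\le\max\{1-\sigma(x),\beta(x)\}$ we get
$$1-t(x)\le M\|Jx-JQx\|,\qquad x\in E. \tag{3.14}$$
Define
$$u(x)=P\big(x/c(t(x))\big),\qquad v(x)=Q\big(x/d(t(x))\big),$$
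with the conventions $u(x)=x_0$ if $t(x)=1$, and $v(x)=y_0$ if $t(x)=0$. Note that $u(x)=Px$ when $t(x)\le\frac12$, and $v(x)=Qx$ when $t(x)\ge\frac12$.

Suppose that $x=\Gamma(t,u,v)$. Then $\alpha(x)\le t$. This is trivial for $t\ge\frac12$, and otherwise it follows from $Px=u$ and (3.12). Likewise $\beta(x)\le1-t$. Hence $t(x)=t$. By (3.10), $u(x)=u$ if $t<1$, and $v(x)=v$ if $t>0$.

*Step 3: the mappings.* Let $f$ be an increasing homeomorphism of $[0,1]$ with $f(t)>t$ on $(0,1)$, to be chosen in Step 5. Define
$$Sx=\Gamma\big(f(t(x)),Au(x),v(x)\big),\qquad Tx=\Gamma\big(f^{-1}(t(x)),u(x),Bv(x)\big).$$
Both ranges are bounded. Recall that $\Gamma(0,u,v)$ does not depend on $v$ and $\Gamma(1,u,v)$ does not depend on $u$. Step 2 therefore shows that $S$ fixes each point of $L$, that $T$ fixes each point of $K$, and that
$$STx=\Gamma\big(t(x),Au(x),Bv(x)\big)=TSx.$$
By (3.12),
$$\begin{aligned}
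\|JSx-JAPx\|&\le Mf(t(x))&&\text{if }t(x)\le\tfrac12,\\
\|JSx-JQx\|&\le M\big(1-f(t(x))\big)&&\text{if }t(x)\ge\tfrac12.
\end{aligned}\tag{3.15}$$

Let $x_n\rightharpoonup z$ and $x_n-Sx_n\to0$. Since $t(Sx_n)=f(t(x_n))$, we have $f(t(x_n))-t(x_n)\to0$. Along a subsequence, $t(x_n)$ therefore tends to $0$ or to $1$. In the first case, (3.13) and (3.15) give $Px_n-APx_n\to0$, which is impossible. In the second case, $x_n-Qx_n\to0$, so $z\in L$. Hence $S$ is demiclosed, and taking constant sequences shows that $F(S)=L$.

Suppose that $A$ is uniformly continuous, and let $\{x_n\},\{x_n'\}$ be bounded with $x_n-x_n'\to0$. Every subsequence has a further subsequence along which $t(x_n)$ and $t(x_n')$ tend to a common limit $t_*$. If $0<t_*<1$, then $Sx_n-Sx_n'\to0$ by the uniform continuity of the mappings defining $S$. If $t_*\in\{0,1\}$, the same conclusion follows from (3.15). So $S$ is uniformly continuous on bounded sets.

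Under the symmetry of Step 1, $T$ has the same form as $S$, with $B$ in place of $A$ and
$$f^{\#}(t)=1-f^{-1}(1-t)$$
in place of $f$. Hence the corresponding statements hold for $T$.

*Step 4: a sufficient condition for (1.2).* Put $\gamma=\frac12\phi(y_0,x_0)>0$ and
$$m(s)=\inf\big\{\phi(z,x):\ \|z\|\le\|x_0\|+\|y_0\|+1,\ \|Jx-Jz\|\ge s\big\}.$$
The function $m$ is nondecreasing and independent of $\rho$, and $m(0)=0$. By Lemma 2.1, $m(s)>0$ for $s>0$. Let $\psi(t)$ be the supremum of
$$|\phi(w,x)-\phi(w,u)|+|\phi(x,y)-\phi(u,y)|$$
over $w\in L$, $u\in K$, $y$ in the range of $\Gamma$, and $x$ with $\|Jx-Ju\|\le Mt$. Then $\psi$ is nondecreasing and independent of $f$, and $\psi(t)\to\psi(0)=0$ as $t\to0$. Choose $t_0\in(0,\frac14)$ with $\psi(t_0)\le\gamma/2$, and set
$$H(t)=\begin{cases}\psi(t)/\gamma,&0\le t<t_0,\\[2pt]1-\dfrac1{2M}\,m\Big(\dfrac{1-t}M\Big),&t_0\le t\le1.\end{cases}$$
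We claim that, for small $\rho$, the condition $f\ge H$ makes $S$ $\eta$-demigeneralized. Fix $x\in E$ and $w\in L$. Write $y=Sx$, and write $t,u,v$ for $t(x),u(x),v(x)$.

Suppose first that $t<t_0$, so that $u=Px$. We have $\phi(w,v)=O(\varepsilon)$ and $\phi(w,Au)=2\gamma+O(\varepsilon)$. By (3.11) and the convexity of $\phi(w,J^{-1}\cdot)$,
$$\begin{aligned}
\phi(w,y)&\le(1-f(t))\phi(w,Au)+f(t)\phi(w,v)+O(\varepsilon f(t))\\
&=\phi(w,Au)-2\gamma f(t)+O(\varepsilon f(t)).
\end{aligned}$$
By (2.1) and (3.12), $\phi(u,Au)\le\phi(u,y)+4M\varepsilon f(t)$. For small $\rho$, these estimates, (3.9) and (3.13) give
$$\begin{aligned}
\phi(w,y)&\le\phi(w,u)+\eta\phi(u,y)-\gamma f(t)\\
&\le\phi(w,x)+\eta\phi(x,y)+\psi(t)-\gamma f(t)\\
&\le\phi(w,x)+\eta\phi(x,y).
\end{aligned}$$

Suppose next that $t\ge t_0$, and put $m_t=m((1-t)/M)$. Lemma 2.2 and (3.14) give
$$\phi(w,x)\ge\phi(w,Qx)+m_t,$$
while (3.12) and $f\ge H$ give
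$$\phi(w,y)\le\phi(w,v)+\tfrac12m_t.$$
If $t\ge\frac12$, then $v=Qx$. If $t<\frac12$, then for small $\rho$ we have $\phi(w,v)=O(\varepsilon)\le\frac12m(1/(2M))\le\frac12m_t$. In both cases $\phi(w,y)\le\phi(w,x)$. This proves the claim. The required smallness of $\rho$ does not depend on $A,B,\eta,\tau$ or $f$.

*Step 5: the choice of $f$.* The function $\bar H(t)=\sup_{[0,t]}H$ takes values in $[0,1)$ for $t<1$, and it tends to $0$ as $t\to0$. Take a strictly increasing sequence $(s_n)_{n\in\mathbb Z}$ in $(0,1)$ with limits $0$ and $1$. Let $f_1$ be affine on each $[s_n,s_{n+1}]$, with
$$f_1(s_n)=1-(1-s_{n+1})\big(1-\bar H(s_{n+1})\big).$$
Then $f_1$ extends to an increasing homeomorphism of $[0,1]$. Since $f_1(s_n)\ge\max\{s_{n+1},\bar H(s_{n+1})\}$, we have $f_1\ge H$, and $f_1(t)>t$ on $(0,1)$.

By symmetry, there is a similar homeomorphism $f_2$ such that $T$ is $\tau$-demigeneralized whenever $f^{\#}\ge f_2$. The operation $\#$ is an order-preserving involution on increasing homeomorphisms of $[0,1]$. Hence $f=\max\{f_1,f_2^{\#}\}$ meets both requirements. $\square$

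We use the same mapping $A$ in all examples. It is a variant of the classical fixed point free mapping of a ball obtained from a retraction onto the sphere; compare [9, 2].

For $X\ne\{0\}$, let $R$ map $X$ into its unit sphere, with $R(h)=h/\|h\|$ when $\|h\|\ge1$. If $\dim X=\infty$, Theorem 2.6 allows us to take $R$ Lipschitz, and we do so. For $0<\theta\le\frac12$ define
$$A(x_0+h)=x_0-\rho R\Big(\frac h{\theta\rho}\Big),\qquad h\in X,\ \|h\|\le\rho. \tag{3.16}$$
Then $\|Au-x_0\|=\rho$ for $u\in K$. Considering the cases $\|h\|\ge\theta\rho$ and $\|h\|<\theta\rho$, we see that $\|u-Au\|\ge\rho/2$.

**Theorem 3.5.** *For $1<p<\infty$ and $\eta,\tau<1$, the following are equivalent:*

(1) *The pair $(\eta,\tau)$ is $p$-admissible.*

(2) *Whenever $C\subset\ell_p$ is nonempty, bounded, closed and convex, and $S,T:C\to C$ are commuting, continuous and demiclosed mappings which are $\eta$- and $\tau$-demigeneralized, respectively, we have $F(S)\cap F(T)\ne\emptyset$.*

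*If (1) fails, then $\ell_p$ has a separated $(\eta,\tau)$-pair which is uniformly continuous on bounded sets.*

*Proof.* Theorem 3.3 shows that (1) implies (2). It remains to prove the last assertion.

Suppose that (1) fails. Then $\eta,\tau\ge0$. Also $p>2$, since for $p\le2$ both $1-(p-1)\eta$ and $1-(p-1)\tau$ exceed $2-p$. The failure of (1.4) allows us to choose first $a,b>0$ and then $\theta\in(0,\frac12]$ so that
$$1-(p-2)\frac ba<\eta(p-1-p\theta),\qquad1-(p-2)\frac ab<\tau(p-1-p\theta). \tag{3.17}$$
Let $(e_n)$ be the unit vector basis, and put $x_0=ae_1$ and $y_0=-be_1$. Let $X$ and $Y$ be the closed spans of $\{e_{2n}:n\ge1\}$ and $\{e_{2n+1}:n\ge1\}$. Since $J$ preserves supports, (3.8) holds. Define $A$ by (3.16), and define $B$ on $L$ in the same way.

For $u=x_0+h\in K$ and $v\in L$, we have $\phi(v,u)=\|v\|^2+g(\|h\|^p)$, where
$$g(s)=(a^p+s)^{2/p}+2ba^{p-1}(a^p+s)^{2/p-1},\qquad g'(0)=\frac2pa^{2-p}\Big(1-(p-2)\frac ba\Big).$$
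If $g'(0)<0$, then $\phi(v,Au)\le\phi(v,u)$ for small $\rho$. If $g'(0)\ge0$, then, uniformly in $u$ and $v$,
$$\phi(v,Au)-\phi(v,u)=g(\rho^p)-g(\|h\|^p)\le g'(0)\rho^p+o(\rho^p). \tag{3.18}$$
Write $Au=x_0+h'$. Either $h'$ is a negative multiple of $h$, or $\|h\|<\theta\rho$. In both cases $\langle h,jh'\rangle\le\theta\rho^p$. Hence
$$\begin{aligned}
\phi(u,Au)&\ge a^2+(a^p+\rho^p)^{2/p}-2(a^p+\rho^p)^{2/p-1}(a^p+\theta\rho^p)\\
&=\frac2pa^{2-p}(p-1-p\theta)\rho^p+o(\rho^p).
\end{aligned}$$
Together with (3.17) and (3.18), this gives the first inequality of (3.9) for small $\rho$. The second follows by exchanging $(a,\eta,X)$ with $(b,\tau,Y)$ and changing the sign of $e_1$. As $A$ and $B$ are Lipschitz, Lemma 3.4 provides the required pair. $\square$

In the next theorem, $Z\oplus_pZ$ denotes $Z\times Z$ with the norm $(\|z\|^p+\|z'\|^p)^{1/p}$.

**Theorem 3.6.** *Let $E$ be uniformly convex and uniformly smooth, and let $1<p<\infty$ with $p\ne2$.*

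(1) *If $E$ contains a linearly isometric copy of $\ell_2\oplus_p\ell_2$, then $E$ has a separated $(0,0)$-pair which is uniformly continuous on bounded sets.*

(2) *If $E$ contains a linearly isometric copy of $\ell_p^4$, then $E$ has a separated $(0,0)$-pair, which need not be continuous.*

*Proof.* In case (1), let $Z=\ell_2$, let $\zeta\in Z$ be a unit vector, and let $Z_0=\zeta^\perp$. In case (2), let $Z=\ell_p^2$, $\zeta=2^{-1/p}(1,1)$ and $Z_0=\mathbb R(1,-1)$. We regard $Z\oplus_pZ$ as a subspace of $E$. Since $2\langle y,Jx\rangle$ is the derivative of $\|\cdot\|^2$ at $x$ in the direction $y$, conditions (3.8) and (3.9) can be checked within this subspace.

For $0<\kappa<1$ and $c=\operatorname{sgn}(p-2)$, put
$$x_0=(\kappa\zeta,\zeta),\qquad y_0=c(\zeta,\kappa\zeta),\qquad X=Z_0\times\{0\},\qquad Y=\{0\}\times Z_0.$$
For every real $\alpha$, the norm $\|\alpha\zeta+h\|$ is an even function of $h\in Z_0$. This proves (3.8).

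For $h\in Z_0$ with $\|h\|<\alpha$, we have $\|\alpha\zeta+h\|^p=\alpha^pn(\|h\|^2/\alpha^2)$, where, in the two cases,
$$n(s)=(1+s)^{p/2},\qquad n(s)=\tfrac12\big((1+\sqrt s)^p+(1-\sqrt s)^p\big).$$
Both functions are given by power series near $0$, with $n(0)=1$ and $n'(0)>0$. Put
$$N(\alpha,\beta,s)=\big(\alpha^pn(s/\alpha^2)+\beta^p\big)^{2/p}.$$
For $\rho<\kappa$, $u=x_0+(h,0)\in K$ and $v\in L$, we obtain
$$\phi(v,u)=\|v\|^2+\|u\|^2-2\langle y_0,Ju\rangle=\|v\|^2+g(\|h\|^2),$$
where $g(s)=(N-c\,\partial_\alpha N-c\kappa\,\partial_\beta N)(\kappa,1,s)$. Since
$$\partial_sN(\alpha,\beta,0)=\frac2pn'(0)\,\alpha^{p-2}(\alpha^p+\beta^p)^{2/p-1}>0,$$
differentiation gives
$$g'(0)=\partial_sN(\kappa,1,0)\Big(1-|p-2|\,\frac{1-\kappa^2}{\kappa(1+\kappa^p)}\Big).$$
Fix $\kappa$ so small that $g'(0)<0$. For small $\rho$, the function $g$ decreases on $[0,\rho^2]$. The mapping (3.16) with $\theta=\frac12$ then satisfies $\phi(v,Au)\le\phi(v,u)$.

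The isometry $(z,z')\mapsto c(z',z)$ exchanges $K$ and $L$, and conjugating $A$ by it gives $B$. In case (1), both mappings are Lipschitz. The conclusions follow from Lemma 3.4. $\square$

## 4. Applications

We first obtain the exact range of $p$ in which Browder's theorem extends to continuous relatively nonexpansive mappings in $\ell_p$.

**Theorem 4.1.** *If $1<p\le3$, then every commuting family of continuous relatively nonexpansive self-mappings of a nonempty, bounded, closed and convex subset of $\ell_p$ has a common fixed point. If $3<p<\infty$, then a closed ball of $\ell_p$ has two commuting, uniformly continuous and relatively nonexpansive self-mappings without a common fixed point.*

*Proof.* The pair $(0,0)$ is $p$-admissible exactly when $(p-2)^2\le1$. Apply Theorems 3.3 and 3.5. $\square$

The function spaces behave differently. So does $\ell_2\oplus_p\ell_2$, although it is isomorphic to a Hilbert space.

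**Theorem 4.2.** *Let $E$ be $L_p[0,1]$ or $\ell_2\oplus_p\ell_2$, where $1<p<\infty$, and let $\eta,\tau<1$. Statement (2) of Theorem 3.5 holds with $E$ in place of $\ell_p$ if and only if $p=2$ or $\min\{\eta,\tau\}<0$.*

*Proof.* For sufficiency, apply Lemma 3.1 to one mapping and the fixed point set of the other.

For necessity, recall that independent standard Gaussian variables span an isometric copy of $\ell_2$ in $L_p$; see [5]. Hence $L_p[0,1]=L_p[0,\frac12]\oplus_pL_p[\frac12,1]$ contains $\ell_2\oplus_p\ell_2$ isometrically. If $p\ne2$, Theorem 3.6(1) gives a continuous separated $(0,0)$-pair on $E$. By (1.2), it is a separated $(\eta,\tau)$-pair for all $\eta,\tau\in[0,1)$. $\square$

The next result shows that continuity cannot be omitted from Theorem 3.3.

**Theorem 4.3.** *Let $E$ be $\ell_p$ or $\ell_p^n$, where $1<p<\infty$ and $n\ge4$, and let $\eta,\tau<1$. Statement (2) of Theorem 3.5, with the word "continuous" deleted, holds in $E$ if and only if $p=2$ or $\min\{\eta,\tau\}<0$.*

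*Proof.* Lemma 3.1 does not use continuity, so it gives sufficiency. Necessity follows from Theorem 3.6(2) and (1.2). $\square$

Finally, for commuting mappings in the admissible range, the shrinking projection method needs no assumption that a solution exists.

**Theorem 4.4.** *Let $C\subset\ell_p$ be nonempty and bounded, with $C$ and $JC$ closed and convex. Let $S,T:C\to C$ be commuting, continuous and demiclosed mappings which are $\eta$- and $\tau$-demigeneralized, respectively, where $(\eta,\tau)$ is $p$-admissible. Then $\Omega=F(S)\cap F(T)$ is nonempty. For $\alpha_n,\beta_n$ as in Theorem 1.1, the sequence (1.3) is well defined and converges strongly to $\Pi_\Omega x_1$. For every pair $(\eta,\tau)$ which is not $p$-admissible, the conclusion fails for some such $C,S,T$.*

*Proof.* Theorem 3.3 gives $\Omega\ne\emptyset$, and Theorem 1.1 gives convergence. For the last assertion, restrict the separated pair of Theorem 3.5 to a large closed ball centered at $0$. $\square$

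## References

[1] Y. I. Alber, *Metric and generalized projection operators in Banach spaces: properties and applications*, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Marcel Dekker, New York, 1996, pp. 15–50.

[2] Y. Benyamini and Y. Sternfeld, *Spheres in infinite-dimensional normed spaces are Lipschitz contractible*, Proc. Amer. Math. Soc. **88** (1983), 439–445.

[3] F. E. Browder, *Nonexpansive nonlinear operators in a Banach space*, Proc. Nat. Acad. Sci. U.S.A. **54** (1965), 1041–1044.

[4] F. E. Browder, *Fixed point theory and nonlinear problems*, Bull. Amer. Math. Soc. **9** (1983), 1–39.

[5] F. Albiac and N. J. Kalton, *Topics in Banach Space Theory*, Springer, New York, 2006.

[6] R. E. Bruck, *A common fixed point theorem for a commuting family of nonexpansive mappings*, Pacific J. Math. **53** (1974), 59–71.

[7] W. G. Dotson, Jr., *Fixed points of quasi-nonexpansive mappings*, J. Austral. Math. Soc. **13** (1972), 167–170.

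[8] P. Hartman and G. Stampacchia, *On some non-linear elliptic differential-functional equations*, Acta Math. **115** (1966), 271–310.

[9] S. Kakutani, *Topological properties of the unit sphere of a Hilbert space*, Proc. Imp. Acad. Tokyo **19** (1943), 269–271.

[10] S. Kamimura and W. Takahashi, *Strong convergence of a proximal-type algorithm in a Banach space*, SIAM J. Optim. **13** (2002), 938–945.

[11] F. Kohsaka and W. Takahashi, *Fixed point theorems for a class of nonlinear mappings related to maximal monotone operators in Banach spaces*, Arch. Math. (Basel) **91** (2008), 166–177.

[12] S. Matsushita and W. Takahashi, *A strong convergence theorem for relatively nonexpansive mappings in a Banach space*, J. Approx. Theory **134** (2005), 257–266.

[13] S. Reich and S. Sabach, *Existence and approximation of fixed points of Bregman firmly nonexpansive mappings in reflexive Banach spaces*, in: Fixed-Point Algorithms for Inverse Problems in Science and Engineering, Springer, New York, 2011, pp. 301–316.

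[14] W. Takahashi, *A strong convergence theorem under a new shrinking projection method for two demigeneralized mappings in a Banach space*, Pure Appl. Funct. Anal. **6** (2021), 399–415.

[15] W. Takahashi, C.-F. Wen and J.-C. Yao, *Strong convergence theorem by shrinking projection method for new nonlinear mappings in Banach spaces and applications*, Optimization **66** (2017), 609–621.

[16] H.-K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal. **16** (1991), 1127–1138.
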